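# What a simplex structure says about the energy landscape

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perron cluster analysis accepts $s$ clusters if the dominant eigenvectors nearly span a simplex. The deviation is measured by the minChi indicator $\eta$. Existing theory explains why metastability makes $\eta$ small. We ask what a small $\eta$ proves. For a diffusion on an interval, with any smooth potential and any $s\ge3$, it proves that the potential varies by at least $\log(1/\eta)-\log 96$ around each of the $s-2$ inner representatives. This is optimal up to an additive constant depending on $s$. We also study the indicator when too many clusters are requested. On a circle its best value tends to $0.21723\ldots$ as $s\to\infty$, for every smooth potential. On a closed manifold it has a positive asymptotic lower bound that depends only on the dimension. Examples show that a small indicator does not imply a spectral gap.

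**Keywords:** Perron cluster analysis, minChi indicator, energy barriers, Sturm oscillation theory, Lagrange interpolation

**MSC:** 62H30, 60J60, 34B24, 41A05

**Contents**

1. Introduction - What a small indicator proves
2. Simplex structure and the energy landscape
3. Consequences for transition matrices
4. Conclusion

## 1 Introduction - What a small indicator proves

**The indicator.** Let $V_s$ be the span of the $s$ dominant eigenvectors $X_1=1,X_2,\dots,X_s$ of a reversible Markov process on $\Omega$. In Weber's method [16] one selects *representatives* $x_1,\dots,x_s\in\Omega$ for which the matrix $(X_j(x_i))$ is invertible. The *membership functions* are defined by
$$\chi_j\in V_s,\qquad \chi_j(x_i)=\delta_{ij}.$$
They sum to $1$, but may be negative somewhere. Equation (15) of [16] introduces the number
$$\eta=-\min_{j,\,x}\chi_j(x)$$
and tentatively proposes it as an a posteriori test of the clustering. It has since become the minChi criterion for choosing $s$ [17, 14].

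We write $\eta_s$ for the infimum of $\eta$ over all choices of representatives. A lower bound for $\eta_s$ applies to every vertex search routine. The extreme points of $X_2$ give $\eta_2=0$, so we assume $s\ge3$.

**Earlier work.** The papers [16, 7] derive a simplex structure from a nearly uncoupled chain. The second order perturbation lemma used there was later corrected [11], and we do not use it. Gaveau and Schulman [10] obtain a simplex from a separation of time scales. Bovier, Gayrard and Klein [3] approximate the dominant eigenfunctions of a metastable diffusion by committors. Barbarino and Gillis [1] analyse the vertex search when a simplex is known to exist.

**The converse question.** These works assume clusters or a simplex. A user of the indicator argues in the opposite direction. Could a nearly flat landscape produce a small $\eta$ through a lucky choice of representatives? And what value should be expected when the requested clusters do not exist? We know of no earlier answer.

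The closest lower bounds come from interpolation theory, since the $\chi_j$ form a Lagrange basis. For polynomials, the Lebesgue constant $\max_x\sum_j|\chi_j(x)|$ is at least of order $\log s$; see Tao [15] for the history and sharp local versions. Through $\sum_j|\chi_j|\le1+2s\eta$, this gives only $\eta\gtrsim(\log s)/s$, and only for a flat potential. A related minimal negativity problem for quantum states is treated by Zhu [18].

**Diffusions.** We consider the overdamped Langevin dynamics of conformation analysis, with generator
$$L=\Delta-\nabla U\cdot\nabla .$$
The potential $U$ is smooth and measured in units of $k_BT$. Boundaries are reflecting. We have $LX_j=-\kappa_jX_j$ with $0=\kappa_1<\kappa_2\le\cdots$, so $V_s$ is the dominant eigenspace of $e^{\tau L}$ for every lag time $\tau>0$. For multiple eigenvalues, any choice of eigenfunctions is allowed.

**Outline of this paper.** The main result is Theorem 2.3. On an interval it gives
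$$\max_{[x_{k-1},x_{k+1}]}U-\min_{[x_{k-1},x_{k+1}]}U\ \ge\ \log\frac1{96\,\eta},\qquad k=2,\dots,s-1.$$
No spectral gap, low temperature limit or bound on derivatives of $U$ is assumed. Proposition 2.4 shows that the bound has the right form.

Theorems 2.7 and 2.8 treat large $s$ and give the constant $0.21723\ldots$. Section 2.3 shows what the indicator cannot prove. Section 3 returns to finite matrices.

## 2 Simplex structure and the energy landscape

### 2.1 Diffusion along one coordinate

Let $\Omega=[0,1]$ and $Lf=e^{U}(e^{-U}f')'$. Every $f\in V_s$ satisfies $f'(0)=f'(1)=0$. Fix points $x_1<\dots<x_s$ and put $I_i=[x_i,x_{i+1}]$.

#### 2.1.1 Zeros of the membership functions

Sturm's theorem [2, Theorem 2.15] says that a nonzero $f\in V_s$ has at most $s-1$ zeros in $[0,1]$. Hence any $s$ distinct points can serve as representatives. Moreover,
$$f\in V_s\text{ nonconstant}\quad\Longrightarrow\quad f'\text{ has at most }s-2\text{ zeros in }(0,1). \tag{1}$$
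Indeed, $e^{-U}f'$ vanishes at both endpoints. By Rolle's theorem, $N$ inner zeros give $N+1$ zeros of $Lf\in V_s\setminus\{0\}$.

Define $G_j=\chi_{j+1}+\dots+\chi_s$, with $G_0=1$ and $G_s=0$. Fix $k\in\{2,\dots,s-1\}$ and write
$$P=G_{k-1},\qquad Q=G_k .$$
The first lemma adapts a classical argument for Lagrange polynomials; compare Erdős and Turán [9].

**Lemma 2.1** *We have $\eta>0$. The function $P$ increases strictly from $0$ to $1$ on $I_{k-1}$, and $Q$ does so on $I_k$. Furthermore,*
$$1\le P\le1+\eta\ \text{ on }I_k,\qquad -\eta\le Q\le0\ \text{ on }I_{k-1}. \tag{2}$$

**Proof:** Let $1\le j\le s-1$. For $i\ne j$, the function $G_j$ has equal values at the ends of $I_i$, so $G_j'$ changes sign inside $I_i$. By (1), these $s-2$ zeros are all its zeros in $(0,1)$. Thus $G_j$ increases strictly on $I_j$. In the interiors of the following intervals, whenever they exist,
$$G_j>1\text{ on }I_{j+1},\quad G_j<1\text{ on }I_{j+2},\quad G_j<0\text{ on }I_{j-1},\quad G_j>0\text{ on }I_{j-2}.$$
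Inside $I_k$ we therefore have
$$-\eta\le\chi_{k-1}=G_{k-2}-P\le1-P<0 .$$
Inside $I_{k-1}$ we have $-\eta\le\chi_{k+1}=Q-G_{k+1}\le Q<0$. □

The modulus of a polynomial with only real zeros is log-concave between its zeros, by Laguerre's inequality. The next lemma is a substitute that holds for every potential.

For $\mu>0$, let $h$ solve
$$Lh=\mu h,\qquad h(1)>0,\quad h'(1)=0. \tag{3}$$
Integrating $(e^{-U}h')'=\mu e^{-U}h$ from the right shows that $h>0$ and $h'<0$ on $[0,1)$.

**Lemma 2.2** *Let $f=P+cQ$ with $c\in\mathbb R$, and let $r=-f'/h'$. There are no points $x_{k-1}<y_1<y_2<y_3<x_{k+1}$ with*
$$\min\{r(y_1),r(y_3)\}>\max\{0,r(y_2)\}.$$

**Proof:** Put $F=e^{-U}f'$, $\Phi=-e^{-U}h'$ and $W=\Phi\,Lf+\mu hF$. From $F'=e^{-U}Lf$ and $\Phi'=-\mu e^{-U}h$ we get
$$r'=\frac{e^{-U}W}{\Phi^2},\qquad W'=\Phi\,(Lf-\mu f)',\qquad W(1)=0 .$$
The operator $L-\mu$ is a bijection of $V_s$ that preserves the constants, so $Lf-\mu f$ is nonconstant. By (1), $W'$ has at most $s-2$ zeros in $(0,1)$. Since $W(1)=0$, Rolle's theorem gives the same bound for $W$. Hence $r$ has at most $s-2$ critical points in $(0,1)$.

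Suppose that the three points exist. We have $r(0)=0$, and $r$ has a zero inside each $I_i$ with $i\notin\{k-1,k\}$. In particular there are zeros $0=z_0<\dots<z_{k-2}\le x_{k-1}$. We find the following distinct critical points:

- $k-2$ points between the $z_i$;
- a point $y_*\in(y_1,y_3)$ that minimizes $r$ on $[y_1,y_3]$;
- a local maximum in $(z_{k-2},y_*)$.

If $k=s-1$, these are already $s-1$ points. Otherwise $r$ has $s-k-1$ further zeros in $(x_{k+1},1)$. There is a local maximum between $y_*$ and the first of them, and there are $s-k-2$ critical points between them. The total is again $s-1$, a contradiction. □

#### 2.1.2 A small indicator forces barriers

**Theorem 2.3** *Let $U$ be a smooth potential on $[0,1]$, let $s\ge3$, and let $x_1<\dots<x_s$ be representatives with indicator $\eta$. For $2\le k\le s-1$, let $H_k$ be the difference between the maximum and the minimum of $U$ on $[x_{k-1},x_{k+1}]$. Then*
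$$\eta\ \ge\ \frac1{96}\,e^{-H_k}.$$

**Proof:** Define $p\in I_{k-1}$ and $q\in I_k$ by $P(p)=2/3$ and $Q(q)=1/3$.

For the solution of (3), the ratio $h(q)/h(x_k)$ is continuous in $\mu$ and tends to $1$ as $\mu\to0$. Two integrations give $h(x_k)\ge(1+c\mu)h(q)$ with $c>0$ independent of $\mu$, so the ratio tends to $0$ as $\mu\to\infty$. We can therefore choose $\mu$ and scale $h$ such that
$$h(x_k)=1,\qquad h(q)=\tfrac13 .$$
In the same way we choose $\nu>0$ and a positive increasing $g$ with
$$Lg=\nu g,\qquad g'(0)=0,\qquad g(x_k)=1,\qquad g(p)=\tfrac13 .$$
The reflection $x\mapsto1-x$ replaces $(P,Q)$ by $(1-Q,1-P)$. It exchanges $(p,g,\nu)$ with $(q,h,\mu)$.

With $E=e^{H_k}$, the theorem follows from
$$1+\frac1{9\eta}\ \le\ \min\{h(p),g(q)\}\ \le\ 1+\frac{32}{3}E. \tag{4}$$

*The lower bound in (4).* Take $f=P+3\eta Q$. By (2), its increments satisfy
$$f(x_k)-f(p)\ge\tfrac13,\qquad f(q)-f(x_k)\le2\eta,\qquad f(x_{k+1})-f(q)\ge\eta .$$
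On the same three intervals, $h$ decreases by $h(p)-1$, by $2/3$, and by less than $1/3$. Cauchy's mean value theorem gives interior points $y_1<y_2<y_3$ of these intervals with
$$r(y_1)\ge\frac1{3(h(p)-1)},\qquad r(y_2)\le3\eta,\qquad r(y_3)>3\eta .$$
Lemma 2.2 forces $r(y_1)\le3\eta$. Hence $h(p)\ge1+1/(9\eta)$. Reflection gives the same bound for $g(q)$.

*The upper bound in (4).* By reflection we may assume $\mu\le\nu$. Add a constant to $U$ so that $0\le U\le H_k$ on $[x_{k-1},x_{k+1}]$.

Use the coordinate $y=\int_{x_k}^xe^{U}$, and denote derivatives in $y$ by dots. The points $p,x_k,q$ become $-a,0,b$. On $[-a,b]$ we have
$$\ddot h=\mu wh,\qquad \ddot g=\nu wg,\qquad E^{-2}\le w:=e^{-2U}\le1 .$$
Both functions are convex, so $\dot g(-a)\le2/(3a)$ and $|\dot h(b)|\le2/(3b)$. Integrate $\frac{d}{dy}\dot g^2=\nu w\frac{d}{dy}g^2$ and the corresponding identity for $h$. The bound $w\le1$ yields
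$$\dot g(0)\le\frac2{3a}+\frac{\sqrt{8\nu}}3,\qquad |\dot h(0)|\le\frac2{3b}+\frac{\sqrt{8\mu}}3 . \tag{5}$$
The bound $w\ge E^{-2}$ yields $\dot g\ge\frac{\sqrt\nu}{E}\sqrt{g^2-1/9}$ on $[-a,0]$. Using $g$ as the variable of integration, and also $g\ge1/3$, we obtain
$$a\le\frac{E}{\sqrt\nu}\operatorname{arcosh}3<\frac{2E}{\sqrt\nu},\qquad \int_{-a}^0\frac{dy}{g^2}\le\min\Big\{9a,\ \frac{3\sqrt8\,E}{\sqrt\nu}\Big\}. \tag{6}$$

Suppose first that $a>2Eb$. Then $t=\sqrt\nu\,b<1$ by (6). From $\ddot g\le\nu g$ and (5),
$$g|_{y=b}\le\cosh t+\dot g(0)\frac{\sinh t}{\sqrt\nu}\le e^t+\frac{2b}{3a}\,\frac{\sinh t}{t}<4 .$$
This proves the upper bound in this case.

Now suppose that $a\le2Eb$. The Wronskian $R=h\dot g-\dot hg$ satisfies $\dot R=(\nu-\mu)whg\ge0$. By (5), on $[-a,0]$,
$$R\le R(0)\le\frac23\Big(\frac1a+\frac1b\Big)+\frac{2\sqrt{8\nu}}3 .$$
The derivative of $h/g$ is $-R/g^2$. Applying the two bounds for the integral in (6) to the two terms above gives
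$$3\,h|_{y=-a}=1+\int_{-a}^0\frac{R}{g^2}\,dy\le1+6\Big(1+\frac ab\Big)+16E\le7+28E\le3+32E .$$
Thus (4) holds in both cases. □

The windows with even $k$ have disjoint interiors. The total variation of $U$ is therefore at least
$$\Big\lfloor\frac{s-1}2\Big\rfloor\log\frac1{96\eta}.$$
The constant $96$ has not been optimized.

#### 2.1.3 The barrier height is optimal

The matching example uses the familiar comparison of eigenfunctions with committors, as in [3].

**Proposition 2.4** *For each $s\ge3$ there is a constant $C_s$ such that, for all large $H$, some smooth potential with $0\le U\le H$ has $\eta_s\le C_se^{-H}$.*

**Proof:** Let $u$ be smooth and $1$-periodic, equal to $0$ on $[-\frac16,\frac16]$, equal to $1$ on $[\frac13,\frac23]$, and monotone in between. Put $U(x)=Hu((s-1)x)$ and $x_i=(i-1)/(s-1)$. Constants $C$ below depend only on $s$.

Let $Jf$ agree with $f$ at all $x_i$ and solve $L(Jf)=0$ inside each $I_i$. On $I_i$, with midpoint $m$, define $v$ by $v(m)=1$ and $v'=-e^{U}\int_m^xe^{-U}$. Then $Lv=-1$. Since $U$ is nonincreasing away from $m$, we have $|v'|\le|x-m|$ and $0\le v\le1$. The maximum principle gives $|f-Jf|\le\|Lf\|_\infty v$, so
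$$\|f-Jf\|_\infty\le\|Lf\|_\infty . \tag{7}$$

Consider the continuous functions that are linear on the middle third of each $I_i$ and locally constant elsewhere. They form an $s$-dimensional space, and the min-max principle gives $\kappa_s\le Ce^{-H}$.

Normalize $X_1,\dots,X_s$ in $L^2(e^{-U}dx)$. Their $H^1$ norms on the intervals where $U=0$ are bounded, so $|X_j(x_i)|\le C$. By (7), $\|X_j\|_\infty\le C+\kappa_s\|X_j\|_\infty$. Hence $\|X_j\|_\infty\le 2C$ for large $H$.

Expansion in the $X_j$ now gives $\|Lf\|_\infty\le Ce^{-H}\|f\|_\infty$ on $V_s$. Since $0\le J\chi_j\le1$, inequality (7) yields $\|\chi_j-J\chi_j\|_\infty\le Ce^{-H}$ for large $H$. □

### 2.2 The indicator when the clusters do not exist

#### 2.2.1 A trace bound and the flat circle

**Lemma 2.5** *Let $M$ be a linear operator on functions on $\Omega$ that preserves nonnegativity and satisfies $M1=1$ and $MV_s\subset V_s$. Then*
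$$\eta_s\ge-\frac1s\operatorname{tr}(M|_{V_s}).$$

**Proof:** For any representatives, $\chi_j\ge-\eta$ implies $M\chi_j\ge-\eta$. Computing the trace in the basis $\chi_1,\dots,\chi_s$ gives
$$\operatorname{tr}(M|_{V_s})=\sum_j(M\chi_j)(x_j)\ge-s\eta. \qquad\square$$

For translations of the circle, this trace identity is a case of the Marcinkiewicz-Berman averaging formula, which is classically used to bound norms of projections [5, Chapter 6].

**Example 2.6** Let $\Omega=\mathbb R/2\pi\mathbb Z$ and $U=0$. For $s=2n+1$, the space $V_s$ consists of the trigonometric polynomials of degree at most $n$. For $s=2n$, it is spanned by those of degree less than $n$ and one function $\cos n(x-x_0)$.

The operator $Mf(x)=\frac12(f(x+\theta)+f(x-\theta))$ has trace $sD_s(\theta)$ on $V_s$, where
$$D_s(\theta)=\frac1s\sum_{j=1}^s\cos(\lfloor j/2\rfloor\theta)=\frac{\sin(s\theta/2)}{s}\cdot\begin{cases}1/\sin(\theta/2),&s\text{ odd},\\ \cot(\theta/2),&s\text{ even}.\end{cases}$$
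The representatives $x_j=x_0+2\pi j/s$ have $\chi_j=D_s(\cdot-x_j)$. Lemma 2.5 is therefore attained, and
$$\eta_s=-\min D_s .$$
For instance, $\eta_3=1/3$, $\eta_4=1/8$ and $\eta_5=1/4$.

We have $D_s(2r/s)\to(\sin r)/r$ locally uniformly, and $|D_s(\theta)|\le\pi/(s|\theta|)$ for $0<|\theta|\le\pi$. Hence $\eta_s\to-\min_r(\sin r)/r$.

#### 2.2.2 Arbitrary potentials in any dimension

Let $j_d(r)$ be the mean of $\cos(r\xi_1)$ over the unit ball of $\mathbb R^d$. In terms of Bessel functions, $j_d(r)=\Gamma(\frac d2+1)(2/r)^{d/2}J_{d/2}(r)$. Put $\beta_d=-\min j_d>0$. Then
$$\beta_1=-\min_r\frac{\sin r}{r}=0.21723\ldots,\qquad\beta_2\approx0.1323,\qquad\beta_3\approx0.0862 .$$

**Theorem 2.7** *For every smooth potential on a closed connected Riemannian manifold of dimension $d$,*
$$\liminf_{s\to\infty}\eta_s\ge\beta_d .$$

There are no translations here. An operator that preserves $V_s$ only approximately is hard to use, because the basis $\chi_j$ may be badly conditioned. We use a signed combination of transition operators, which preserves $V_s$ exactly, and show that it is positive.

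**Proof:** Let $p_t(x,y)$ be the kernel of $e^{tL}$ with respect to Riemannian volume, and let $\rho$ be the distance between $x$ and $y$. Put $\gamma_a(z)=(4\pi a)^{-d/2}e^{-|z|^2/4a}$. We use three standard facts.

(a) For fixed $a>0$, $\ t^{d/2}p_{at}(x,y)-\gamma_a(\rho/\sqrt t)\to0$ uniformly as $t\to0$.

(b) There is $C$ such that, for $0<t\le1$,
$$C^{-1}e^{-C\rho^2/t}\le t^{d/2}p_t(x,y)\le Ce^{-\rho^2/(Ct)} .$$

(c) $\kappa_j/j^{2/d}$ has a positive finite limit.

For $U=0$, see [4, Chapter VI] and [12]. The general case follows because $e^{-U/2}Le^{U/2}$ differs from $\Delta$ by multiplication with a bounded function. The eigenvalues change by $O(1)$, and the kernel changes by a factor $e^{(U(x)-U(y))/2+O(t)}$.

*A Euclidean kernel.* Fix $\delta>0$. Let $r_d>0$ minimize $j_d$, and put $\alpha=(\log2)/r_d^2$. Let $K$ be the probability density on $\mathbb R^d$ proportional to
$$\big[e^{-\alpha|z|^2}(1-e^{-\alpha|z|^2})\big]^N .$$
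It concentrates on the sphere $|z|=r_d$ as $N\to\infty$. Fix $N$ with
$$\int K(z)j_d(|z|)\,dz\le-\beta_d+\delta.$$
The binomial theorem writes $K$ as a finite sum $\sum_ic_i\gamma_{a_i}$ with $\sum_i c_i=1$. Its Fourier transform is $\hat K(\xi)=\sum_ic_ie^{-a_i|\xi|^2}$.

*A positive operator.* With $a=\max_i a_i$ and $A=2C^2a$, define
$$M_t=\frac1{1+\delta}\Big(\sum_ic_ie^{a_itL}+\delta e^{AtL}\Big).$$
Then $M_t1=1$ and $M_tV_s\subset V_s$. By (b), there are $C_1,C_2>0$ such that, for small $t$,
$$\Big|\sum_ic_ip_{a_it}\Big|\le C_1t^{-d/2}e^{-\rho^2/(Cat)},\qquad \delta p_{At}\ge C_2t^{-d/2}e^{-\rho^2/(2Cat)} .$$
So the kernel of $M_t$ is positive for $\rho^2\ge Bt$, with $B$ independent of $t$.

For $\rho^2\le Bt$, fact (a) shows that $(1+\delta)t^{d/2}$ times the kernel equals $(K+\delta\gamma_A)(\rho/\sqrt t)+o(1)$ uniformly. This is positive for small $t$, because $K\ge0$ and $\gamma_A$ is bounded below on this range. Hence Lemma 2.5 applies to $M_t$ for small $t$.

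*The trace.* Take $t=1/\kappa_s$. By (c), the empirical distribution of $\kappa_1/\kappa_s,\dots,\kappa_s/\kappa_s$ converges to the law of $|\xi|^2$, where $\xi$ is uniform in the unit ball. Thus
$$\frac1s\sum_{j\le s}\sum_ic_ie^{-a_i\kappa_j/\kappa_s}\longrightarrow\mathbb E\,\hat K(\xi)=\int K(z)j_d(|z|)\,dz .$$
The term $\delta e^{AtL}$ adds at most $\delta$. Lemma 2.5 gives $\liminf\eta_s\ge(\beta_d-2\delta)/(1+\delta)$, and $\delta$ was arbitrary. □

In particular, a minChi threshold below $\beta_d$ accepts only finitely many values of $s$.

#### 2.2.3 The exact limit for a periodic coordinate

On a circle, the state space of a dihedral angle, the bound is attained for every potential.

**Theorem 2.8** *For every smooth potential on $\mathbb R/2\pi\mathbb Z$,*
$$\lim_{s\to\infty}\eta_s=\beta_1=0.21723\ldots$$

**Proof:** By Theorem 2.7, it suffices to construct good representatives. Let $\|\cdot\|$ be the norm of $L^2(dx/2\pi)$. Constants may depend on $U$.

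The space $e^{-U/2}V_s$ is spanned by the first $s$ eigenfunctions $\psi_j$ of $-d^2/dx^2+U'^2/4-U''/2$. Let $\Pi$ be the orthogonal projection onto it. This operator is a bounded perturbation of $-d^2/dx^2$, whose distinct eigenvalues near index $s$ have gaps of order $s$. The Davis-Kahan theorem [6] bounds the change of a spectral projection by a constant times the perturbation divided by the gap. It gives
$$\|\Pi-\Pi^0\|=O(1/s),$$
where $\Pi^0$ projects onto a space $V^0$ from Example 2.6. For odd $s$ this is immediate. For $s=2n$, apply the theorem to the first $2n-1$ eigenfunctions and to the pair $\psi_{2n},\psi_{2n+1}$. Then choose $x_0$ so that the normalized $\psi_{2n}$ is within $O(1/s)$ of $\sqrt2\cos n(x-x_0)$.

Take $x_j=x_0+2\pi j/s$, and write $|f|_2^2=\sum_jf(x_j)^2$. Discrete orthogonality and the Cauchy-Schwarz inequality give
$$\|f\|\le s^{-1/2}|f|_2,\qquad\|f\|_\infty\le2|f|_2\qquad(f\in V^0). \tag{8}$$
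For $f\in V^0$ put $u=\Pi f-f$. Then $\|u\|\le Cs^{-1}\|f\|$ and $\|u''\|\le Cs^2\|f\|$. Hence $\|u'\|^2\le\|u\|\|u''\|\le Cs\|f\|^2$. Summing the Sobolev inequality over the $s$ arcs $I_j$ between the representatives, we get
$$\sum_j\max_{I_j}u^2\le C\big(s\|u\|^2+s^{-1}\|u'\|^2\big)\le C\|f\|^2\le\frac Cs|f|_2^2 . \tag{9}$$

The map $(f(x_j))_j\mapsto(\Pi f(x_j))_j$ therefore differs from the identity by $O(s^{-1/2})$ in Euclidean operator norm. For large $s$ there are $f_j\in V^0$ with
$$\Pi f_j(x_i)=\delta_{ij},\qquad |f_j-D_s(\cdot-x_j)|_2=O(s^{-1/2}).$$
By (8) and (9), $\Pi f_j=D_s(\cdot-x_j)+O(s^{-1/2})$ uniformly in $x$ and $j$.

The membership functions are $\chi_j=e^{(U-U(x_j))/2}\,\Pi f_j$. Since $U$ is Lipschitz and $|D_s(\theta)|\le\pi/(s|\theta|)$, they also equal $D_s(\cdot-x_j)+O(s^{-1/2})$. Their indicator tends to $\beta_1$ by Example 2.6. □

### 2.3 A small indicator does not prove a spectral gap

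Theorem 2.3 guarantees a climb of height about $\log(1/\eta)$ in at least one direction. It cannot guarantee a climb in both directions.

**Example 2.9 (One well counted as three clusters)** On $[-\frac32,\frac32]$, let $U=0$ for $|x|<\frac12$ and $U=H$ otherwise. Put $\epsilon=e^{-H}$.

An eigenfunction with $\kappa=\omega^2$ is even or odd. Normalize it to equal $\cos\omega(\frac32-x)$ for $x>\frac12$. In the well it equals $A\cos\omega x$ or $A\sin\omega x$. Continuity of $f$ and $e^{-U}f'$ gives, respectively,
$$\sin\tfrac\omega2\,\big[(1+\epsilon)\cos\omega+\epsilon\big]=0,\qquad \cos\tfrac\omega2\,\big[(1+\epsilon)\cos\omega-\epsilon\big]=0 .$$
Thus $\omega_2,\omega_3=\frac\pi2+O(\epsilon)$, both with $A=O(\epsilon)$, and $\omega_4=\pi$.

Let $b_\pm=\sin\frac\pi2(|x|-\frac12)$ for $\pm x>\frac12$, and $b_\pm=0$ elsewhere. The representatives $-\frac32,0,\frac32$ have
$$\chi=(b_-,\ 1-b_--b_+,\ b_+)+O(\epsilon).$$
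Hence $\eta_3=O(e^{-H})$, although there is only one well, $\kappa_2\to\pi^2/4$ and $\kappa_4/\kappa_3\to4$. For fixed $H$, the two jumps can be smoothed with an arbitrarily small change in these quantities.

The restriction to one dimension in Theorem 2.3 is also necessary.

**Example 2.10 (A flat triangle)** Take $U=0$ on the equilateral triangle
$$\theta_1\ge\theta_2\ge\theta_3\ge\theta_1-2\pi,\qquad\theta_1+\theta_2+\theta_3=0 .$$
Its Neumann eigenfunctions are explicit [13]. The space $V_3$ is spanned by $1,\operatorname{Re}z,\operatorname{Im}z$, where $z=\frac13\sum_je^{i\theta_j}$. At the corners, $z$ runs through the cube roots of unity $\zeta$. With the corners as representatives, $\chi_\zeta=\frac13(1+2\operatorname{Re}\bar\zeta z)$.

The three numbers $\bar\zeta e^{i\theta_j}$ have product $1$, so they can be written as $a/b,\ b/c,\ c/a$ with $|a|=|b|=|c|=1$. Then $\chi_\zeta=|a+b+c|^2/9\ge0$. Thus $\eta_3=0$.

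A small indicator can even occur for large $s$ in a chain whose states are all equivalent.

**Example 2.11 (An urn model)** Take a projective plane of order $m$, with $s=m^2+m+1$ points. Let $\Omega$ consist of all sets of $m+1$ points. A step exchanges a random point of the set with a random point outside it.

This is the Bernoulli-Laplace chain [8]. Its distinct eigenvalues are $1-i(s+1-i)/(m^2(m+1))$ for $0\le i\le m+1$. The space $V_s$ belongs to $i=0,1$ and is spanned by the functions $x\mapsto\mathbf 1[a\in x]$. With the $s$ lines $\ell$ as representatives,
$$\chi_\ell(x)=\frac{|x\cap\ell|-1}{m}\ge-\frac1m .$$
So $\eta_s\to0$ as $m\to\infty$, while the eigenvalues satisfy $(1-\lambda_{s+1})/(1-\lambda_2)<2$.

## 3 Consequences for transition matrices

**Discretized diffusions.** For fixed $s$, the lower bounds above pass to convergent discretizations.

**Lemma 3.1** *Let finite sets $\Omega_n\subset\Omega$ converge to $\Omega$ in Hausdorff distance. Let $T^{(n)}$ be transition matrices on $\Omega_n$ whose dominant $s$-dimensional eigenspaces contain the constants and have bases $X_j^{(n)}$ with $\max_{\Omega_n}|X^{(n)}_j-X_j|\to0$. Suppose that some representatives have indicators $\eta^{(n)}\to\eta<\infty$. Then a subsequence of them converges to representatives for $V_s$ with indicator at most $\eta$.*

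**Proof:** The discrete membership functions lie between $-\eta^{(n)}$ and $1+s\eta^{(n)}$. Since the $X_j$ are continuous and linearly independent, the coefficients in the bases $X_j^{(n)}$ are bounded. Along a subsequence, both the coefficients and the representatives converge. The limits satisfy $\chi_j(x_i)=\delta_{ij}$ and $\chi_j\ge-\eta$. □

**An a priori bound.** For an irreducible reversible matrix $T=X\Lambda X^{-1}$ on $n$ states, Lemma 2.5 gives
$$\eta_s\ \ge\ \max\Big\{-\frac1s\sum_{j\le s}\varphi_j\ :\ \varphi\in\mathbb R^n,\ \varphi_1=1,\ X\operatorname{diag}(\varphi)X^{-1}\ge0\text{ entrywise}\Big\}.$$
This is a linear program. If its value exceeds the chosen threshold, then $s$ is rejected for all $\binom ns$ choices of representatives at once.

## 4 Conclusion

We have examined what follows from a simplex structure of the dominant eigenvectors.

- First, on an interval the minChi indicator is a rigorous a posteriori certificate. It forces an energy difference of $\log(1/\eta)-O(1)$ around every inner representative, and the leading term is optimal.
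- Second, for a fixed landscape on a closed manifold, the indicator stays away from zero as the number of requested clusters grows. On a circle its best value tends to $0.21723\ldots$, whatever the potential.
- Third, the indicator does not replace an inspection of the eigenvalues. It can be arbitrarily small without a separation of time scales.

Two questions remain open. We do not know whether $\beta_d$ is optimal for $d\ge2$. Nor do we know whether, on an interval and for $s\ge4$, a small indicator forces a barrier that is high from both sides.
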